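# STAYING ON THE MANIFOLD: THE DIMENSION-FREE QUERY COMPLEXITY OF FINDING RIEMANNIAN STATIONARY POINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Riemannian first-order and zeroth-order (ZO) methods see an objective through its restriction to a manifold, and their guarantees pay for this. Suppose the ambient gradient is $L$-Lipschitz and bounded by $G$ on a manifold of reach $\tau$, and the initial gap is $\Delta$. The standard bound for finding an $\varepsilon$-stationary point is $O((L+G/\tau)\Delta/\varepsilon^2)$ Riemannian gradients, whereas $O(L\Delta/\varepsilon^2)$ ambient gradients suffice. We determine how much of this difference is unavoidable. For any known, closed embedded manifold, we give a method that learns the hidden normal gradient from its own rejected steps. It makes $O(1+T_*)$ on-manifold queries, where

$$T_*=\frac{L\Delta}{\varepsilon^2}+\min\left\{\frac{B}{\varepsilon^2},\ \Big(\frac{B\Delta^2}{\tau^2\varepsilon^4}\Big)^{1/3}\right\},\qquad B=G^2+\frac{GL\Delta}{\varepsilon}.$$

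When $L\Delta\le G^2$, we prove a matching lower bound in the worst case over manifolds of any dimension. It holds for randomized algorithms that see all derivatives along the manifold. On a fixed manifold of positive reach, curvature therefore costs at most a lower-order $\varepsilon^{-5/3}$ term. Without a curvature bound, the optimal rate is $\varepsilon^{-3}$ instead of $\varepsilon^{-2}$, already on surfaces. The method also runs on exact or stochastic function values, at a cost linear in the intrinsic dimension.

## 1 INTRODUCTION

Optimization on an embedded manifold $\mathcal M\subset\mathbb R^D$ often involves a loss $f$ defined on the whole ambient space. Riemannian methods use only the tangent part of its gradient. This is especially attractive in ZO optimization, where the tangent part costs $d=\dim\mathcal M$ finite differences and the full gradient costs $D$ (Li et al., 2022).

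Wang et al. (2026) apply this idea to fine-tuning on fixed-rank manifolds. They show that finite differences along ambient tangent lines agree to leading order with retracted ones, so both measure the restriction $f|_{\mathcal M}$. Their convergence bound then involves $L+2G/\sigma_{\min}$ in place of $L$, where $\sigma_{\min}$ acts as a radius of curvature. The same inflation occurs in the general theory (Boumal et al., 2019). It arises because the manifold bends into normal directions, where the gradient is large and unobserved. Projected gradient descent observes that component and needs no curvature bound.

This raises a basic question: *what is the true price of observing an objective only along the manifold?* We answer it up to absolute constants. Our contributions are as follows:

1. We give a deterministic method that needs $O(1+T_*)$ values and Riemannian gradients on any closed embedded manifold. It assumes known problem constants and the ability to project onto $\mathcal M$. The bound is dimension-free and stays finite as $\tau\to0$.
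2. For $L\Delta\le G^2$, we prove that $T_*$ is optimal in the worst case over manifolds of reach at least $\tau$. Neither randomization nor higher derivatives help. Ambient gradients are thus polynomially stronger than every local on-manifold oracle.
3. Under the same condition, we show that the $\varepsilon^{-3}$ barrier for unbounded curvature already holds in dimension two.
4. We implement the method with $d+1$ exact on-manifold function values per query, and give a stochastic two-point version.

## 2 Related Work

**Riemannian optimization.** Boumal et al. (2019) prove an $O(L_R\Delta/\varepsilon^2)$ bound, where $L_R$ is the smoothness constant along a retraction. For the projection retraction, $L_R=O(L+G/\tau)$. The ZO analyses of Li et al. (2022) and Wang et al. (2026) also use such a constant. Projected gradient descent has a descent inequality on every closed set (Attouch et al., 2013), but uses ambient gradients. Levin et al. (2023) discuss the distinction between methods that do and do not depend only on $f|_{\mathcal M}$. Hough & Roberts (2022) study feasible function evaluations for convex constraints.

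**Learning a gradient by projections.** Our correction step is a relaxation step (Motzkin & Schoenberg, 1954), analyzed with a drifting-target potential as in Herbster & Warmuth (2001). SEGA maintains a gradient estimate by projecting onto sketches (Hanzely et al., 2018). Jiang et al. (2023) learn a Hessian from rejected steps. The additional observation here is geometric: a step spoiled by small curvature reveals a *large* error in the normal gradient.

**Lower bounds.** Carmon et al. (2020) prove the Euclidean bound $\Omega(L\Delta/\varepsilon^2)$. We borrow their hidden chain and soft projection. Our gates are related to the progress indicators of Arjevani et al. (2023). Our surface construction follows the hidden-path idea of Vavasis (1993) and Bubeck & Mikulincer (2020). Curvature is known to obstruct acceleration in geodesically convex problems (Hamilton & Moitra, 2021; Criscitiello & Boumal, 2022). Those results concern intrinsic smoothness and do not compare on-manifold with ambient information.

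## 3 Preliminaries

### 3.1 Embedded manifold geometry

Throughout, $\mathcal M\subset\mathbb R^D$ is a smooth $d$-dimensional submanifold without boundary. It is closed as a subset but need not be compact. Let $P_x$ be the orthogonal projector onto $T_x\mathcal M$, so that $\operatorname{grad}f(x)=P_x\nabla f(x)$. We call $\mathcal M$ *$\tau$-regular* if, for all $x,y\in\mathcal M$,

$$\tau\|(I-P_x)(y-x)\|\le\tfrac12\|y-x\|^2,\qquad \tau\|(I-P_x)P_y\|\le\|y-x\|. \tag{1}$$

This is equivalent to having reach at least $\tau$ (Federer, 1959; Boissonnat et al., 2019). Our proofs use only (1). The value $\tau=0$ imposes no condition.

### 3.2 On-manifold oracles

An *on-manifold algorithm* knows $\mathcal M$ and adaptively queries points $x\in\mathcal M$. Each answer is determined by the germ of $f|_{\mathcal M}$ at $x$, that is, by its values on an arbitrarily small neighborhood of $x$ in $\mathcal M$. This covers function values, Riemannian gradients, and all higher Riemannian derivatives. Only queries are counted.

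## 4 Proposed method

### 4.1 Problem formulation

Fix $x_0\in\mathcal M$, $L\ge0$, and $G,\Delta,\varepsilon>0$. We call $f:\mathbb R^D\to\mathbb R$ *admissible* if $\nabla f$ is $L$-Lipschitz, $\|\nabla f\|\le G$ on $\mathcal M$, and $f(x_0)-\inf_{\mathcal M}f\le\Delta$. A point $y\in\mathcal M$ is *$\varepsilon$-stationary* if $\|\operatorname{grad}f(y)\|\le\varepsilon$. Write

$$N=\frac{L\Delta}{\varepsilon^2},\quad B=G^2+\frac{GL\Delta}{\varepsilon},\quad S=\min\left\{\frac B{\varepsilon^2},\Big(\frac{B\Delta^2}{\tau^2\varepsilon^4}\Big)^{1/3}\right\},\quad T_*=N+S, \tag{2}$$

with $S=B/\varepsilon^2$ when $\tau=0$.

### 4.2 Ambient gradient estimation

The method keeps a point $x$ and an estimate $\hat g$ of the full gradient $\nabla f(x)$. To accommodate finite differences, we allow errors of size $\zeta=\varepsilon/128$. A query at $y$ returns $\gamma_y\in T_y\mathcal M$ and $\delta\in\mathbb R$ with

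$$\|\gamma_y-\operatorname{grad}f(y)\|\le\zeta,\qquad |\delta-(f(y)-f(x))|\le\zeta\|y-x\|. \tag{3}$$

The gradient $\nabla f(x)$ therefore belongs to the known convex set

$$\mathcal C_x=\{g:\|g\|\le G,\ \|P_xg-\gamma_x\|\le\zeta\}.$$

### 4.3 Projected descent with corrections

The method tries a projected gradient step using $\hat g$. If the step neither finishes the run nor makes progress, its outcome separates $\hat g$ from $\nabla f(x)$.

**Algorithm 1** Projected descent with corrections

**Require:** $\lambda>0$ with $\lambda\ge8L$. Set $r_0=\varepsilon/(4\lambda)$.

1. Set $x=x_0$, query $\gamma_x$, and let $\hat g$ be the projection of $0$ onto $\mathcal C_x$.
2. Let $y$ be a point of $\mathcal M$ nearest to $x-\hat g/\lambda$. Set $r=\|y-x\|$ and query $(\gamma_y,\delta)$.
3. If $\|\gamma_y\|\le3\varepsilon/4$, return $y$.
4. *Move.* If $r>r_0$ and $\delta\le-\lambda r^2/4$, set $x=y$, project $\hat g$ onto $\mathcal C_x$, and go to step 2.
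5. *Correct.* Otherwise set
$$(v,\mu)=\begin{cases}(\gamma_y/\|\gamma_y\|,\ \varepsilon/4),&r\le r_0,\\ ((y-x)/r,\ \lambda r/8),&r>r_0.\end{cases}$$
Project $\hat g$ onto $\mathcal C_x\cap\{g:\langle g-\hat g,v\rangle\ge\mu\}$ and go to step 2.

The nearest point in step 2 is a normalization on a sphere and a polar factor on a Stiefel manifold. On a general manifold it may be expensive to compute.

## 5 Theoretical Results

This section states the upper bound, its ZO implementation, and two lower bounds. The proofs are in Appendices A–C.

**Theorem 1 (Upper bound).** *Let $\mathcal M$ be $\tau$-regular and $f$ admissible. Under (3), Algorithm 1 returns an $\varepsilon$-stationary point after at most*

$$2+\frac{80\lambda\Delta}{\varepsilon^2}+\frac{80B}{\max\{\varepsilon/32,\ \lambda\tau/8\}^2}$$

*queries. A suitable $\lambda$ makes this $O(1+T_*)$.*

For fixed $L,G,\Delta$ and $\tau>0$, the bound is $O(L\Delta/\varepsilon^2)+O(\varepsilon^{-5/3})$ as $\varepsilon\to0$. The constant in the leading term is absolute.

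**Corollary 1 (Function values only).** *In the setting of Theorem 1, $O(d(1+T_*))$ exact values of $f$ on $\mathcal M$ suffice.*

*Suppose instead that $f=\mathbb E_\xi F(\cdot;\xi)$, that each $\nabla F(\cdot;\xi)$ is $L$-Lipschitz, and that $\nabla F(x;\xi)$ is unbiased with $\mathbb E\|\nabla F(x;\xi)-\nabla f(x)\|^2\le\nu^2$ for all $x\in\mathbb R^D$. Then an $\varepsilon$-stationary point is found with probability at least $1-p$ from*

$$O\Big(d\,(1+\nu^2/\varepsilon^2)\,(1+T_*)\log\frac{2+T_*}{p}\Big)$$

*evaluations of $F$ on $\mathcal M$, using each sample $\xi$ at two points.*

**Theorem 2 (Matching lower bound).** *There is an absolute constant $c>0$ with the following property. Let $L\Delta\le G^2$, $\tau\ge0$, and $\varepsilon>0$. There are a $\tau$-regular manifold, a starting point, and a distribution on admissible $C^\infty$ functions such that every randomized on-manifold algorithm making at most $cT_*-1$ queries returns an $\varepsilon$-stationary point with probability at most $1/2$.*

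For $L\Delta\le G^2$ and $\varepsilon\le L\Delta/G$, the two theorems give three regimes.

| Reach | Optimal worst-case number of queries, up to constants |
|---|---|
| $\tau\ge\sqrt{G\varepsilon}/L$ | $L\Delta/\varepsilon^{2}$ |
| $\varepsilon^2/(GL)\le\tau\le\sqrt{G\varepsilon}/L$ | $\Delta(GL)^{1/3}\tau^{-2/3}\varepsilon^{-5/3}$ |
| $\tau\le\varepsilon^2/(GL)$ | $GL\Delta/\varepsilon^{3}$ |

With ambient gradients one can keep $\hat g=\nabla f(x)$. No correction then occurs, and $O(1+N)$ queries suffice in all three regimes. The largest price of on-manifold information in this range is therefore a factor $\Theta(G/\varepsilon)$.

The manifold in Theorem 2 has dimension polynomial in $T_*$. Without a reach constraint, two dimensions are enough.

**Theorem 3 (Surfaces).** *For $\tau=0$ and $L\Delta\le G^2$, the conclusion of Theorem 2 holds on a manifold of dimension $d=2$.*

Together with Corollary 1, this shows that $\Theta(B/\varepsilon^2)$ exact on-manifold function values are necessary and sufficient on arbitrary surfaces, up to an additive constant, when $L\Delta\le G^2$.

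**Remark 1 (scope).** The hard manifolds are noncompact and depend on the parameters, including $\varepsilon$. A particular manifold can be easier. For example, every tangent vector to the fixed-rank manifold splits into two directions along which its closure contains straight lines (Schneider & Uschmajew, 2015). Our lower bounds make no claim about that set.

## 6 Conclusion

For $L\Delta\le G^2$, we have determined the dimension-free worst-case query complexity of finding stationary points from on-manifold information. Rejected steps reveal enough of the normal gradient to remove $G/\tau$ from the leading term on every fixed manifold of positive reach. With unbounded curvature, the missing normal gradient costs one power of $1/\varepsilon$.

We do not determine whether the factor $d$ in Corollary 1 is necessary jointly with $T_*$. The method also stores an ambient vector, so a memory-efficient version remains open.

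## A Convergence Analysis of Algorithm 1

### A.1 The correction step

The nearest-point property in step 2 gives

$$\langle\hat g,y-x\rangle\le-\tfrac\lambda2r^2,\qquad P_y\big(\hat g+\lambda(y-x)\big)=0. \tag{4}$$

**Lemma 1 (corrections are valid and large).** *The convex set in step 5 contains $\nabla f(x)$. The correction changes $\hat g$ by a vector $e$ with $\|e\|\ge\max\{\varepsilon/32,\lambda\tau/8\}$.*

*Proof.* Suppose $r\le r_0$. Then $v\in T_y\mathcal M$, so (4) gives $\langle\hat g,v\rangle\le\lambda r_0=\varepsilon/4$. Since the algorithm did not stop,

$$\langle\nabla f(x),v\rangle\ge\|\gamma_y\|-\zeta-Lr_0\ge\tfrac34\varepsilon-\tfrac1{128}\varepsilon-\tfrac1{32}\varepsilon\ge\tfrac12\varepsilon.$$

Suppose $r>r_0$, so that $\zeta\le\lambda r/32$. Since the move was rejected,

$$\langle\nabla f(x),y-x\rangle\ge\delta-\zeta r-\tfrac L2r^2\ge-\big(\tfrac14+\tfrac1{32}+\tfrac1{16}\big)\lambda r^2.$$

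With (4), both cases give $\langle\nabla f(x)-\hat g,v\rangle\ge\mu$, which is the first claim.

Next, $\|e\|\ge\langle e,v\rangle\ge\mu\ge\varepsilon/32$. The old and new estimates both lie in $\mathcal C_x$, so $\|P_xe\|\le2\zeta\le\mu/2$. Hence

$$\|e\|\,\|(I-P_x)v\|\ge\mu/2.$$

By (1), $\tau\|(I-P_x)v\|$ is at most $r_0$ in the first case and at most $r/2$ in the second. These give $\|e\|\ge\lambda\tau/2$ and $\|e\|\ge\lambda\tau/8$, respectively. □

### A.2 Proof of Theorem 1

The returned point is $\varepsilon$-stationary by (3). Each move lowers $f$ by at least $\lambda r^2/4-\zeta r\ge\lambda r^2/5$, with $r>r_0$. There are therefore at most $80\lambda\Delta/\varepsilon^2$ moves, and their total length is at most $20\Delta/\varepsilon$.

Consider $E=\|\hat g-\nabla f(x)\|^2$. Initially $E\le G^2$. Projection onto a convex set containing $\nabla f(x)$ lowers $E$ by at least the squared displacement. A move of length $r$ changes the target by at most $Lr$. Since the estimate and both targets have norm at most $G$, it raises $E$ by at most $4GLr$. Thus

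$$\sum_{\text{corrections}}\|e\|^2\le G^2+80GL\Delta/\varepsilon\le80B.$$

Lemma 1 now bounds the number of corrections.

If $S=B/\varepsilon^2$, take $\lambda=8L+\varepsilon^2/\Delta$. Otherwise take $\lambda=8L+(B\varepsilon^2/(\Delta\tau^2))^{1/3}$. Each choice gives $O(1+N+S)$ queries. □

### A.3 Proof of Corollary 1

We implement (3). Let $v_1,\dots,v_d$ be an orthonormal basis of $T_y\mathcal M$, and fix $\eta\in(0,1]$. For small enough $h>0$, the known manifold contains points $y_i$ with $\|(y_i-y)/h-v_i\|\le\eta/\sqrt d$. Using independent samples, form

$$\sum_{i=1}^d\frac{F(y_i;\xi_i)-F(y;\xi_i)}h\,v_i.$$

This differs from $\sum_i\langle\nabla F(y;\xi_i),v_i\rangle v_i$ by at most $\eta(G+\nu)+2Lh\sqrt d$ in root mean square. Choose $\eta$ and $h$ to make that quantity at most $\zeta/100$. When $F=f$, this already implements (3) with $d+1$ values.

In general, the second sum is unbiased for $\operatorname{grad}f(y)$ and has mean squared error at most $\nu^2$. An average of $O(1+\nu^2/\varepsilon^2)$ copies of our estimator is therefore within $\zeta/3$ of $\operatorname{grad}f(y)$ with probability at least $0.9$. Among $m$ independent averages, select one that is within $2\zeta/3$ of a majority of them. By Hoeffding's inequality, it exists and has error at most $\zeta$ with probability $1-e^{-\Omega(m)}$.

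Finally, integration along the segment shows that $F(y;\xi)-F(x;\xi)$ has standard deviation at most $\nu\|y-x\|$. The same procedure therefore produces $\delta$. A union bound over the $O(1+T_*)$ queries completes the proof. □

## B Proof of the Matching Lower Bound

From now on, $C$ and $c$ denote positive absolute constants that may change between occurrences. We write $\partial_h$ for a directional derivative. The plan is to store the nonlinear parts of a hard function in extra ambient coordinates. The hidden information then sits in the normal gradient.

### B.1 Lifting a function to a manifold

Let $k,J\ge1$ be integers and let $\varphi$ be a smooth map between Euclidean spaces. Consider

$$H(x)=\langle\alpha,\varphi(x)\rangle-\sum_{g=1}^Jw_g(x)\langle\alpha_g,\varphi(x)\rangle, \tag{5}$$

where the $w_g$ are smooth and, for unit $h$ and $i=0,1,2$,

$$\|\alpha\|,\|\alpha_g\|\le C\sqrt k,\qquad0\le\langle\alpha_g,\varphi\rangle\le6k,\qquad\sum_g|\partial_h^iw_g|\le Ck^{-i}. \tag{6}$$

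**Lemma 2 (lifting).** *Let $\varepsilon',\rho>0$ and $\sigma\in(0,1]$. Put $\ell=\rho k$, $\Gamma=\varepsilon'\sqrt k/\sigma$, and $\mathcal M=\{(\rho x,\rho\sigma\varphi(x))\}$. There is a smooth ambient function $f$, equal to $\varepsilon'\rho H(x)$ on $\mathcal M$, with*

$$\|\nabla f\|\le C\Gamma,\qquad\|\nabla^2f\|\le C\Gamma/\ell.$$

*If $J=1$ and $w_1\equiv1$, then $f$ can be taken linear. If $\|\varphi''\|\le C$, then $\mathcal M$ is $(c\rho/\sigma)$-regular.*

*Proof.* Fix a smooth, compactly supported $\vartheta$ that equals the identity on $[0,6]$. Set

$$f(z,p)=\frac{\varepsilon'}\sigma\langle\alpha,p\rangle-\Gamma\ell\sum_gw_g(z/\rho)\,\vartheta\Big(\frac{\langle\alpha_g,p\rangle}{\ell\sqrt k}\Big).$$

On $\mathcal M$ the argument of $\vartheta$ lies in $[0,6]$, so $f=\varepsilon'\rho H$ there. The $i$th derivatives of the $\vartheta$ factors are $O(\ell^{-i})$. Those of $w_g(z/\rho)$ have absolute values summing to $O(\ell^{-i})$. The product rule gives both bounds. In the special case, omit $\vartheta$.

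The manifold is the graph of a map whose second derivative is at most $C\sigma/\rho$. Taylor's theorem for this map and for its derivative gives the two inequalities in (1). □

Both of our constructions will satisfy $H(0)-\inf H\le CJk$ and use $\varepsilon'=C\varepsilon$. We start at the point above $x=0$ and choose

$$\ell_0=c\Delta/\varepsilon,\qquad J=\max\{1,\lfloor L\ell_0/G\rfloor\},\qquad\ell=\ell_0/J,\qquad\rho=\ell/k. \tag{7}$$

Then $J\asymp B/G^2$, and the initial gap is at most $C\varepsilon\ell_0\le\Delta$. If $J\ge2$, then $\ell\ge G/L$. If $J=1$, we take $w_1\equiv1$. By Lemma 2, $f$ is admissible whenever

$$\varepsilon\sqrt k\le c\,\sigma G. \tag{8}$$

### B.2 A gated chain

On $\mathbb R^W$ define $s(x)=x/\sqrt{1+\|x\|^2}$ and $V(x)=\frac12\sqrt{1+\|x\|^2}$.

**Lemma 3 (one block).** *Let $u$ be a unit vector and $y(x)=\langle u,s(x)\rangle$. If $y(x)<1/2$ and $\kappa\ge1$, then $\|\nabla V(x)-\kappa\nabla y(x)\|\ge1/8$.*

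*Proof.* Put $m=\sqrt{1+\|x\|^2}$ and $t=\kappa/m$. The vector in question is $w=s/2-t(u-ys)$. If $t\ge1/2$, then

$$-\langle w,u\rangle\ge\tfrac12(1-y^2-y)\ge\tfrac18.$$

Otherwise $m>2$, and $\langle w,s\rangle=\frac12(1-m^{-2})-ty/m^2\ge5/16$. Since $\|s\|\le1$, the claim follows. □

Take $n=J(k+1)$ blocks $x_1,\dots,x_n\in\mathbb R^W$, with $W=32n^2$. Draw $u_1,\dots,u_n$ independently and uniformly from the standard basis. Let $I=[1/3,5/12]$, and fix two smooth functions with values in $[0,1]$:

- $\Psi$ is nondecreasing, equals $0$ on $(-\infty,1/4]$, equals $1$ on $[1/2,\infty)$, and has $\Psi'\ge1$ on $I$.
- $\chi$ equals $1$ to the left of $I$ and $0$ to its right.

Divide the blocks into $J$ consecutive groups, each consisting of $k$ *fine* blocks followed by one *coarse* block. The $i$th fine block of a group has scale $1+k2^{i-k}$. The coarse block has scale $C_0k$, where $C_0=96\|\chi'\|_\infty$. Write $a_j$ for the scale of block $j$. Then $a_j\ge1$, $a_j/a_{j-1}\le C_0$, and the fine scales of a group sum to at most $3k$.

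Define

$$y_j=\langle u_j,s(x_j/a_j)\rangle,\qquad\Lambda_j=a_j\Psi(y_{j-1})(1+y_j),$$

where $\Psi(y_{j-1})$ is replaced by $1$ at the first block of each group. Let $A_g\in[0,6k]$ be the sum of $\Lambda_j$ over the fine blocks of group $g$. Let $Y_g$ be the value of $y_j$ at its coarse block. Set

$$q_g=\chi(Y_g),\qquad w_g=q_g\prod_{e<g}(1-q_e),$$

except that $w_1\equiv1$ when $J=1$. These gates select the first unfinished group. The hard function is

$$H=\sum_ja_jV(x_j/a_j)-\sum_{j\text{ coarse}}\big(\Lambda_j+a_j\Psi(y_j)\big)-\sum_gw_gA_g. \tag{9}$$

The subtracted terms are nonnegative and total at most $CJk$. Hence $H(0)-\inf H\le CJk$.

**Lemma 4 (large gradient).** *If $y_n<1/4$, then $\|\nabla_{x_j}H\|\ge1/16$ for some $j$.*

*Proof.* With the gates held fixed, the gradient in block $j$ is $\nabla V-\kappa_j\nabla y$, evaluated at $x_j/a_j$. Each subtracted term in (9) contributes nonnegatively to $\kappa_j$.

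Suppose some $Y_g\in I$, and let $j$ be that coarse block. Then $\kappa_j\ge\Psi'(Y_g)\ge1$. Also $|\partial(\sum_ew_eA_e)/\partial q_g|\le6k$, so differentiating the gates adds at most $6k\|\chi'\|_\infty/(C_0k)=1/16$. Lemma 3 gives the claim.

Otherwise the gates are locally constant. Since $Y_J<1/4$, there is a first group $g$ with $Y_g<1/3$, and $w_g=1$. Let $j$ be the first block of this group with $y_j<1/2$. The term $\Lambda_j$ contributes $1$ to $\kappa_j$, so Lemma 3 applies. □

**Lemma 5 (representation).** *If $J\le k$, then $H$ has the form (5)–(6), with $\varphi$ independent of the $u_j$. Moreover $\|\varphi''\|\le C$, and $\|\partial_h\varphi\|\le C$ for every unit $h$ supported in one block.*

*Proof.* Put $s_j=s(x_j/a_j)$ and $E_j=(1,s_j,\Psi(s_j))$, with $\Psi$ applied entrywise. Put $E_0=1$, and define

$$\varphi=\Big(\sum_ja_jV(x_j/a_j),\ \ (a_jE_{j-1}\otimes E_j)_{j\le n}\Big).$$

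For $i\le2$, the $i$th derivative of $E_j$ is $O(a_j^{-i})$, uniformly in $W$. Since $a_j\ge1$ and $a_j/a_{j-1}\le C_0$, each tensor has bounded first and second derivatives. Each block occurs in at most two tensors. The first coordinate of $\varphi$ has bounded block gradients and a bounded block-diagonal Hessian. This proves the bounds on $\varphi$.

Each $\Lambda_j$ is a sum of two coordinates of $\varphi$, and $a_j\Psi(y_j)$ is one coordinate. Thus (5) holds with $\|\alpha\|^2\le1+3J$ and $\|\alpha_g\|^2\le2k$.

It remains to bound the gates for $J\ge2$. Clearly $\sum_gw_g\le1$. Let $h_g$ be the part of a unit vector $h$ in coarse block $g$. A nonnegative function with bounded second derivative satisfies $|\chi'|\le C\sqrt\chi$, so

$$|\partial_hq_g|\le C\sqrt{q_g}\,\|h_g\|/k,\qquad|\partial_h^2q_g|\le C\|h_g\|^2/k^2.$$

For $g<g'$, put $\pi_g=\prod_{e<g}(1-q_e)$ and $\pi_{gg'}=\prod_{e<g',\,e\ne g}(1-q_e)$. The gates are multilinear in $q$, and

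$$\sum_e\Big|\frac{\partial w_e}{\partial q_g}\Big|\le2\pi_g,\qquad\sum_e\Big|\frac{\partial^2w_e}{\partial q_g\partial q_{g'}}\Big|\le2\pi_{gg'}.$$

Consider independent trials with success probabilities $q_g$. Summing over the positions of the first success, or of the first two, gives

$$\sum_g\pi_gq_g\le1,\qquad\sum_{g<g'}\pi_{gg'}q_gq_{g'}\le1.$$

By Cauchy–Schwarz, both $\sum_g\pi_g\sqrt{q_g}\|h_g\|$ and $\sum_{g<g'}\pi_{gg'}\sqrt{q_gq_{g'}}\|h_g\|\|h_{g'}\|$ are at most $1$. The chain rule now gives (6). □

**Lemma 6 (one block per query).** *An algorithm that sees the germs of $H$ at fewer than $n$ points outputs a point with $y_n<1/4$ with probability at least $1/2$.*

*Proof.* Fix its random seed and count its output as a final query. Obtain $H^{(i)}$ from (9) by replacing $\Psi(y_j)$ with $0$ and $\chi(y_j)$ with $1$ for all $j\ge i$. Every $\Lambda_j$ with $j>i$ then disappears, through either its $\Psi$ factor or its gate. So $H^{(i)}$ depends only on $u_1,\dots,u_i$.

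Consider the run in which query $i$ is answered using $H^{(i)}$. In this run, query $i$ is independent of $u_i,\dots,u_n$. A vector of norm at most $1$ has at most $16$ entries of size at least $1/4$. Hence, with probability at least $1-16n^2/W=1/2$, every query $i$ has $y_j<1/4$ for all $j\ge i$.

On this event $H=H^{(i)}$ near query $i$. By induction the true run coincides with this one, and its output has $y_n<1/4$. □

### B.3 Proof of Theorem 2

First suppose $S\ge C_1(1+N)$ for a sufficiently large constant $C_1$. Use (7), and set

$$k=\Big\lfloor c\min\Big\{\frac{G^2}{\varepsilon^2},\Big(\frac{G\ell}{\varepsilon\tau}\Big)^{2/3}\Big\}\Big\rfloor,\qquad\sigma=\min\{1,c'\rho/\tau\},$$

where $c'$ is the regularity constant of Lemma 2. For small enough $c$, condition (8) holds.

Since $J\asymp B/G^2$ and $J\ell\asymp\Delta/\varepsilon$, the expression inside the floor is of order $S/J$. The assumption $L\Delta\le G^2$ gives

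$$J^2\le C\Big(1+\frac{L^2\Delta^2}{G^2\varepsilon^2}\Big)\le C(1+N).$$

Thus $k\ge J$ when $C_1$ is large, and $n\ge Jk\ge cS\ge cT_*/2$.

Lemmas 2 and 5 give a $\tau$-regular manifold, independent of the $u_j$, and an admissible $f$. Moving at unit speed within one block moves the corresponding point of $\mathcal M$ at speed at most $C\rho$. By Lemma 4, every point with $y_n<1/4$ therefore has $\|\operatorname{grad}f\|\ge\varepsilon'/(16C)$. This exceeds $\varepsilon$ when $\varepsilon'$ is a large enough constant multiple of $\varepsilon$. Lemma 6 finishes this case.

Now suppose $S<C_1(1+N)$. If $N$ is bounded by a constant, the theorem is vacuous for small $c$. Otherwise take the flat manifold $\mathbb R^{nW}$, with

$$J=1,\qquad k=\lfloor cN\rfloor,\qquad\rho=C\varepsilon/L,\qquad f(z)=17\varepsilon\rho H(z/\rho).$$

Each term of (9) involves at most two consecutive blocks and has bounded first and second derivatives. Hence $\|\nabla^2H\|\le C$ and $\|\nabla H\|\le C\sqrt k$. For suitable constants, $f$ is $L$-smooth, has gap at most $\Delta$, and satisfies $\|\nabla f\|\le\sqrt{L\Delta}\le G$. Lemmas 4 and 6 give a lower bound of order $N\asymp T_*$. □

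## C Proof of the Lower Bound on Surfaces

Since $L\Delta\le G^2$, the statement is vacuous when $G/\varepsilon$ is bounded by a constant. Otherwise use (7), with $\sigma=1$ and $k=\lfloor cG^2/\varepsilon^2\rfloor$. As $J\le C(1+G/\varepsilon)$, we may assume $k\ge\max\{2,J\}$. Put $n=Jk\asymp B/\varepsilon^2\asymp T_*$.

### C.1 A hidden trench

Draw $\theta_*$ uniformly from $[0,1)$ and let $m_j=\lfloor2^j\theta_*\rfloor$. Fix a smooth even function $\beta$ that equals $1$ on $[-3,3]$, has $\beta'<0$ on $(3,8)$, and vanishes outside $(-8,8)$. For $1\le j\le n$, define

$$z_j=2^j\theta-m_j,\qquad b_j(\theta)=\beta(z_j).$$

Since $z_{j+1}\in\{2z_j,2z_j-1\}$, we have:

- (a) $b_{j+1}\le b_j$, and $b_j=1$ implies $b_{j+1}>0$.
- (b) $b_j>0$ implies $b_i=1$ for all $i\le j-2$.
- (c) Each nonzero $-b_j'$ has the sign of $\theta-\theta_*$.

Fix a smooth ramp $R$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$, with $R'>0$ on $(-1,1)$ and $R'(t)+R'(t-1)=1$ on $[0,1]$. Let $U'(t)=-1$ for $t\le0$ and $U'(t)=1-2R'(t)$ for $t\ge0$. Let $Q$ be smooth and convex, with $Q=0$ on $[0,1]$ and $|Q'|=1$ outside $[-1/2,3/2]$.

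Group $g$ consists of the levels $(g-1)k<j\le gk$. Put $\omega_g(t)=R(t/k-g-2)$ and define

$$H(t,\theta)=U(t)+Q(\theta)-2\sum_{g=1}^J\Big[(1-\omega_g)\sum_{j\in\text{group }g}R(t-j)\,b_j+\omega_g\,k\,b_{gk}\Big].$$

The switch $\omega_g$ replaces the $k$ terms of a finished group by a single term. Clearly $H(0,0)-\inf H\le Cn$.

**Lemma 7.** *If $b_n(\theta)=0$, then $|\partial_tH|+2^{-\max\{t,0\}}|\partial_\theta H|\ge c$ for every $t$.*

*Proof.* For $t\le0$ we have $\partial_tH=-1$. Set $b_0=1$ and $b_j=0$ for $j>n$. For $t\in[j,j+1]$ with $j\ge0$, put $a=R'(t-j-1)$. Then

$$\partial_tH=1-2\big[(1-a)b_j+ab_{j+1}\big]+2\sum_g\omega_g'\Big(\sum_{i\in\text{group }g}b_i-kb_{gk}\Big). \tag{10}$$

The last sum is nonnegative by (a). So $\partial_tH\ge1$ whenever $b_j=0$, which includes all $j\ge n$.

Suppose $b_j>0$. Every group with $\omega_g(t)>0$ has $gk\le j-2$, so the last sum in (10) vanishes by (b). By (c), all nonzero terms of $\partial_\theta H$ have the same sign.

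If $j=0$, then either $b_1=1$ and $\partial_tH=-1$, or $b_1<1$ and $|\partial_\theta H|\ge|Q'|=1$. If $1\le j<n$, then

$$2^{-j}|\partial_\theta H|\ge2R(t-j)|\beta'(z_j)|+4R(t-j-1)|\beta'(z_{j+1})|. \tag{11}$$

The right side of (11) and the remaining expression in (10) are fixed continuous functions of $(t-j,\,z_j,\,2z_j-z_{j+1})$ on the compact set $[0,1]\times[-8,8]\times\{0,1\}$. It suffices to show that they have no common zero.

If the right side of (11) vanishes, then $b_j\in\{0,1\}$. For $b_j=0$, the expression in (10) equals $1$. For $b_j=1$, property (a) gives $b_{j+1}>0$. Then either $t=j$ and $a=0$, or $\beta'(z_{j+1})=0$ and $b_{j+1}=1$. In both cases the expression equals $-1$. □

### C.2 The embedding

Let $\varphi(t,\theta)$ have the coordinate $U+Q$, together with all coordinates

$$(1-\omega_g)R(t-j)\beta(2^j\theta-m)\quad(j\in\text{group }g,\ 0\le m<2^j),$$

$$\omega_g\,k\,\beta(2^{gk}\theta-m)\quad(0\le m<2^{gk}).$$

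This map does not depend on $\theta_*$. At each level, at most $16$ values of $m$ give a nonzero term. At any $t$, at most two ramps and two switches are changing, and $|\omega_g'|\le C/k$. Hence $\|\partial_t\varphi\|\le C$.

A coordinate of the first kind is nonzero only if $j<t+1$. One of the second kind is nonzero only if $(g+1)k<t$. Since $k2^{gk}\le2^{(g+1)k}$, summing geometric series gives $\|\partial_\theta\varphi\|\le C2^{\max\{t,0\}}$.

Let $\alpha_g$ select, with coefficient $2$, the $k$ coordinates of the first kind in group $g$ that have $m=m_j$. Let $\alpha$ represent the remaining terms of $H$. Then $\|\alpha_g\|^2=4k$ and $\|\alpha\|^2=1+4J$. The function $\langle\alpha_g,\varphi\rangle$ lies in $[0,2k]$ and vanishes unless $t/k-g\in[-1,3]$.

Take $w_g$ to be a fixed smooth bump in $t/k-g$ that equals $1$ on $[-1,3]$, or $w_1\equiv1$ if $J=1$. Then (5), (6), and (8) hold. Lemma 2 gives a surface and an admissible $f$. By Lemma 7 and the derivative bounds on $\varphi$, the choice $\varepsilon'=C\varepsilon$ ensures that every $\varepsilon$-stationary point has $b_n(\theta)>0$.

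### C.3 Proof of Theorem 3

For a query $(t,\theta)$, let $i$ be the first level with $|z_i|>8$, or $n$ if there is none. All later $b_j$ vanish near $\theta$. The answer is therefore determined by the first $i$ binary digits of $\theta_*$, and we give the algorithm these digits. Since $i$ is a stopping time for the digit sequence, the unrevealed digits remain independent and uniform.

Suppose $p$ digits are already known. The event $i>p+h$ requires $|2^{p+h}\theta-m_{p+h}|\le8$, which has conditional probability at most $17\cdot2^{-h}$. The expected number of new digits per query is thus at most

$$\sum_{h\ge0}\min\{1,17\cdot2^{-h}\}<7.$$

Count the output as one more query. An output with $b_n(\theta)>0$ reveals all $n$ digits. By Markov's inequality, an algorithm making $q$ queries succeeds with probability at most $7(q+1)/n$. This is at most $1/2$ when $q\le n/14-1$. Since $n\asymp T_*$, the theorem follows. □
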